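# The Price of Smoothness in Online Interval Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In irrevocable online interval scheduling with predictions, Antoniadis, Shahheidar, Shahkarami and Soltani showed that perfect consistency is almost free. Their Trust-and-Switch framework keeps the competitive ratio of any classic algorithm and loses only an additive $2k$, where $k$ is the maximum interval length. A separate algorithm of theirs is smooth in the prediction error, but its competitive ratio is at least linear in the length ratio $\Delta$. We determine how far these guarantees can be combined when the range of lengths is known.

For deterministic algorithms, smoothness has a multiplicative price, which we compute exactly. For randomized algorithms, the price is additive. Our main result is a lower bound $B(\ln\Delta)\cdot k$ on the additive loss, where $B$ is given by a delay equation in the required consistency, smoothness and robustness. We complement it with an algorithm whose loss is at most $(B(\ln\Delta+5)+3)\cdot k$ for every competitive ratio of at least $\ln\Delta+6$. In three asymptotic regimes, we show that the two bounds have the same leading constant.

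## 1 Introduction

In online interval scheduling, requests for a single machine arrive in order of their starting times. Each must be accepted or rejected for good, and the profit is the total length of the accepted, non-overlapping intervals. If lengths vary by a factor of $\Delta$, the best competitive ratio is linear in $\Delta$ for deterministic algorithms and at least logarithmic for randomized ones [15].

Antoniadis et al. [2] give the algorithm one predicted bit per interval, saying whether to accept it. They obtain two kinds of guarantees.

- Trust-and-Switch follows the prediction until it is provably suboptimal and then runs a $\theta$-competitive algorithm. It is 1-consistent and satisfies $|\mathrm{Opt}|\le\theta\,|\mathrm{Alg}|+2k$. However, one early mistake makes it discard the prediction forever.
- SmoothMerge earns a constant fraction of $(1-\eta)|\mathrm{Opt}|$, where $\eta$ is the relative error of the predicted solution. However, when all bits are zero it accepts only intervals chosen by Greedy, so its ratio is $\Omega(\Delta)$.

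One would like a single algorithm with the robustness of the first and the smoothness of the second. To measure how close one can come, call an algorithm *$(\alpha,\varepsilon)$-smooth* if
$$\mathbb E|\mathrm{Alg}|\ \ge\ \big((1-\alpha)(1-\eta)-\varepsilon\eta\big)\,|\mathrm{Opt}|,$$
and *$(\theta,\beta)$-robust* if
$$|\mathrm{Opt}|\ \le\ \theta\cdot\mathbb E|\mathrm{Alg}|+\beta k .$$
Following the prediction blindly is $(0,0)$-smooth. The guarantee of SmoothMerge is the case $\varepsilon=0$. The case $\alpha=0$ asks for 1-consistency and a profit of at least $(1-(1+\varepsilon)\eta)|\mathrm{Opt}|$. We ask which quadruples $(\alpha,\varepsilon,\theta,\beta)$ are achievable.

### 1.1 Our Results and Techniques

**Deterministic Algorithms.** For $\Delta\ge2$ and $0<\varepsilon\le1$, a deterministic algorithm can be $(0,\varepsilon)$-smooth and $(\theta,\beta)$-robust *if and only if*
$$\theta\ \ge\ \Delta+1+\frac{\Delta}{\varepsilon}\qquad\text{and}\qquad\beta\ \ge\ 1+\frac1\varepsilon .$$
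We also find the optimal $\theta$ for every $\varepsilon$ and every $\alpha<\Delta/(\Delta+1)$ (Theorems 1 and 2). It always exceeds $\Delta+1$, the ratio that the frameworks of [2] attain with Greedy. Their sensitivity to small errors is therefore shared by every deterministic algorithm with that ratio.

**A Lower Bound for Randomized Algorithms.** Let $\beta^*$ be the infimum of the additive coefficients achievable by randomized algorithms for given $\alpha,\varepsilon,\theta,\Delta$. Write $x_+=\max\{x,0\}$ and $\kappa=\frac{(1-\alpha)\theta-1}{1+\varepsilon\theta}$. For $H>0$, define $P:\mathbb R\to\mathbb R$ and $B(H)$ by
$$H\cdot P(z)=\alpha+\int_{(z-\kappa)_+}^{z_+}\big(\varepsilon+P(v)\big)\,dv,\qquad B(H)=\int_0^\infty\big(1-\theta P(z)\big)_+\,dz. \tag{1}$$
Our main result (Theorem 4) is
$$\beta^*\ \ge\ B(\ln\Delta).$$
The instance is a sequence of random rounds in which no algorithm can beat the prediction in expectation. Robustness forces the algorithm to beat it whenever the prediction has been unlucky for long enough. Smoothness limits what the algorithm may lose in the other cases. A suitable stopping time makes these requirements incompatible.

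**The Trust-and-Hedge Algorithm.** The same equation yields an algorithm (Theorem 3), which shows that
$$\beta^*\ \le\ B(\ln\Delta+5)+3\qquad\text{for all }\theta\ge\ln\Delta+6 .$$
For example, for every $\varepsilon>0$ a single 1-consistent algorithm satisfies both
$$\mathbb E|\mathrm{Alg}|\ge\big(1-(1+\varepsilon)\eta\big)|\mathrm{Opt}|\qquad\text{and}\qquad|\mathrm{Opt}|\le(\ln\Delta+6)\,\mathbb E|\mathrm{Alg}|+\Big(\frac1{2\varepsilon}+3\Big)k .$$
The algorithm keeps adjusting how much it trusts the prediction. The difficulty is that intervals accepted under low trust still block the machine after trust has recovered. We show that this costs only a constant increase in $H$.

**Tightness.** Let $\Delta\to\infty$ with $\theta\ge\ln\Delta+6$ and $\theta/\ln\Delta\to\rho$. Theorem 5 includes the following cases.

| Smoothness requirement | Optimal additive coefficient $\beta^*$ |
|---|---|
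| $\alpha=0$, fixed $\varepsilon>0$ | $\frac1{2\rho\varepsilon}$, up to an additive $3+o(1)$ |
| $\varepsilon=0$, fixed $\alpha>0$, and $\rho=1$ | $(1+o(1))\,\frac{(1-\alpha)^2}{2\alpha}\,\ln\Delta$ |
| $\nu:=\alpha+\varepsilon\ln\Delta\to0$, and $\rho>1$ | $(1+o(1))\,\zeta^{-1}\ln\Delta\cdot\ln\frac1\nu$, where $\zeta=1-e^{-\rho\zeta}>0$ |

In particular, at ratio $\rho\ln\Delta$, smoothness of the SmoothMerge type with a fixed $\alpha<1/\rho$ forces an additive loss of $\Omega(k\log\Delta)$. It cannot be combined with the $O(k)$ loss of Trust-and-Switch.

### 1.2 Related Work

**Online Interval Scheduling.** Lipton and Tomkins [15] proved the randomized lower bound $\Omega(\log\Delta)$ and nearly matched it without knowing $\Delta$. Faigle, Garbe and Kern [9] gave further randomized algorithms. Our prediction-free ingredients follow this line, and we claim no novelty for them. A single round of our lower bound is the familiar sequence of overlapping intervals of growing length, stopped at random as in [15] and in one-way trading [7]. Lemma 2 is standard single-machine rounding; see [16] for rounding with several reusable units.

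**Learning-augmented Algorithms.** Elenter et al. [8] showed that algorithms with optimal consistency and robustness can be *brittle*, meaning that an arbitrarily small error destroys their advantage. Benomar and Perchet [3] studied trade-offs involving smoothness in other online problems.

Our methods draw on prediction with two experts. There, lower bounds from fair random sequences go back to Cover [5], and Harvey et al. [11] combine them with stopping times. Potentials defined by differential equations appear in [1, 6, 11, 12]. Kapralov and Panigrahy [12] obtain almost no regret to one distinguished expert, and Daniely and Mansour [6] extend this to switching costs. In their bounds, the regret to the other expert grows with the horizon. Here the additive loss must be independent of the length of the input, and the smoothness guarantee has no additive term.

**Online Interval Scheduling with Predictions.** Consistency and robustness in the sense of [14] have been studied for several versions of the problem. Boyar et al. [4] maximize the number of accepted intervals. Karavasilis [13] and Han [10] study length rewards with revocation and arbitrary arrival order. The closest work is [2], whose model and error measure we use. Its lower bounds concern deterministic algorithms and do not involve the error. We know of no earlier lower bound on smoothness in this model.

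## 2 Preliminaries

The input is a sequence of intervals $I_j=[r_j,d_j)$, $j=1,\dots,n$, with $r_1\le\dots\le r_n$ and lengths $l_j=d_j-r_j\in[k/\Delta,k]$. The algorithm knows the bounds $k$ and $\Delta\ge2$, but not $n$. The adversary is oblivious. We scale time so that **$k=1$** and write $L=\ln\Delta$.

**Prediction Setup.** Interval $I_j$ comes with a bit $\hat o_j$ and is *predicted* if $\hat o_j=1$. If it overlaps an earlier predicted interval, we reset its bit to 0. The predicted intervals thus form a feasible solution.

For the first $j$ intervals, let $T_j$ be the total predicted length, $O_j$ the offline optimum, and $A_j$ the expected profit of the algorithm. The absolute error is $E_j=O_j-T_j\ge0$. We omit the index when $j=n$. The error measure of [2] is $\eta=E/O$.

**Performance Metrics.** Throughout, $0\le\alpha<1$, $\varepsilon\ge0$, $\alpha+\varepsilon>0$ and $\beta\ge0$. Smoothness and robustness require that, on every input,
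$$A\ \ge\ (1-\alpha)T-\varepsilon E\qquad\text{and}\qquad T+E\ \le\ \theta A+\beta,$$
respectively.

Trust-and-Switch needs no bound on the lengths, but for $\alpha=0$ a smooth algorithm cannot do without one. Suppose that all bits so far are zero and $I_j$ is accepted with probability $x>0$. Append an overlapping predicted interval of length $K$. Smoothness then forces $xK\le(1+\varepsilon)O_j$, which fails for large $K$.

We use two simple facts repeatedly.

**Observation 1.** *Non-overlapping intervals that all start inside an interval of length $l$ have total length at most $l+1$.*

**Lemma 1.** *For all $j\le n$, we have $E_n\ge E_j-1$.*

*Proof.* Take an optimal solution for the first $j$ intervals and delete its last interval. The remaining intervals end by time $r_j$, so we can add all predicted intervals of index greater than $j$. Hence $O_n\ge O_j-1+T_n-T_j$. ∎

## 3 Warm-up: Deterministic Algorithms

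In this section, assume $\alpha<\Delta/(\Delta+1)$ and set $D=1-\alpha-\alpha/\Delta>0$. Accepting an unpredicted interval can put the algorithm up to $D$ behind the target $(1-\alpha)T$. Our algorithm waits until the error it has seen pays for this.

**Algorithm Save-and-Spend.** Let $N$ be the number of unpredicted intervals accepted so far. Reject $I_j$ if it overlaps an accepted interval. Otherwise, accept it if and only if it is predicted or $\varepsilon(E_j-1)\ge D(N+1)$.

**Theorem 1.** *For $\varepsilon>0$, Save-and-Spend is $(\alpha,\varepsilon)$-smooth and $\big(\Delta+1+\frac{D\Delta}\varepsilon,\ 1+\frac D\varepsilon\big)$-robust.*

*Proof.* Every rejected predicted interval starts inside an accepted unpredicted one. Let $N_j$ be the value of $N$ after step $j$. Observation 1 gives
$$T_j\le A_j+N_j\qquad\text{and}\qquad(1-\alpha)T-A\le\sum_i\big((1-\alpha)(l_i+1)-l_i\big)\le DN_n,$$
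where the sum is over accepted unpredicted intervals. If there are any, let $I_j$ be the last. Then $DN_n\le\varepsilon(E_j-1)\le\varepsilon E$ by Lemma 1. This proves smoothness.

For robustness, let $I_j$ be the last interval rejected without a conflict, with $j=0$ if there is none. Then $E_j\le1+D(N_j+1)/\varepsilon$. Since $N_j\le\Delta A_j$,
$$O_j=T_j+E_j\le\Big(1+\Delta+\frac{D\Delta}\varepsilon\Big)A_j+1+\frac D\varepsilon .$$
Every later interval starts inside an accepted interval of index greater than $j$, possibly itself. By Observation 1, the optimum of the later intervals is at most $(\Delta+1)(A-A_j)$. Adding the two bounds gives the claim. ∎

### 3.1 Tightness

**Theorem 2.** *If a deterministic algorithm is $(\alpha,\varepsilon)$-smooth and $(\theta,\beta)$-robust for some finite $\theta$ and $\beta$, then $\varepsilon>0$ and $\theta\ge\Delta+1+D\Delta/\varepsilon$. If moreover $\alpha=0$ and $\varepsilon\le1$, then $\beta\ge1+1/\varepsilon$.*

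*Proof.* Fix a small $\xi>0$. A *probe* of length $l\in[1/\Delta+\xi,1]$ is an unpredicted interval $[t,t+l)$, released after all previous deadlines. If the algorithm accepts it, the adversary releases the two predicted intervals
$$[t+\xi/2,\ t+l-\xi/2)\qquad\text{and}\qquad[t+l-\xi/2,\ t+l-\xi/2+1).$$
Both are blocked. An accepted probe therefore adds $l$ to $A$, adds $l+1-\xi$ to $T$, and leaves $E$ unchanged. A rejected probe adds $l$ to $E$ and leaves $A$ and $T$ unchanged.

*The ratio.* Release many probes of length $1/\Delta+\xi$, and suppose that $N$ of them are accepted. Then $A=N(1/\Delta+\xi)$ and $T=N(1+1/\Delta)$, so smoothness gives $\varepsilon E\ge N(D-\xi)$. The optimum tends to infinity with the number of probes. If $\varepsilon=0$, then $A=0$, which contradicts robustness. If $\varepsilon>0$, then
$$O\ \ge\ \frac{1+1/\Delta+(D-\xi)/\varepsilon}{1/\Delta+\xi}\cdot A .$$
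Since $O$ is unbounded, $\theta$ is at least this fraction. Let $\xi\to0$.

*The additive term.* Let $\alpha=0$ and $\varepsilon\le1$, and fix $M\in(1/\Delta,1/\varepsilon)$. Split $M$ into equal parts of length in $(1/\Delta,2/\Delta]$. Release probes of these lengths followed by a probe of length 1, and stop after the first accepted probe. If one is accepted, smoothness gives $1-\xi\le\varepsilon E\le\varepsilon M$, which is false for small $\xi$. So all probes are rejected and $\beta\ge M+1$. Let $M\to1/\varepsilon$. ∎

## 4 Randomized Setting

From now on, assume $(1-\alpha)\theta>1$, that is, the required consistency is better than $\theta$. Then $\kappa>0$.

Define the *slack* $S=A-(1-\alpha)T+\varepsilon E$. Smoothness and robustness are equivalent to
$$S\ge0\qquad\text{and}\qquad\theta S\ \ge\ (1+\varepsilon\theta)(E-\kappa T)-\beta, \tag{2}$$
respectively. The relevant state is thus the single number $E-\kappa T$.

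### 4.1 The Delay Equation

We start with the intuition behind (1). To earn $P$ per unit of error, an algorithm must set the machine aside with probability about $HP$, where $H\approx L$. A predicted interval of length 1 then reduces the slack by $HP-\alpha$ and moves the state from $z$ to $z-\kappa$. The algorithm can afford this if it gained that much slack while the state rose from $z-\kappa$ to $z$. Equation (1) describes the largest affordable $P$.

To solve the equation, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $u\ge0$, put
$$R_\mu(u)=\sum_{i\ge0}\mu^i\Pr[U_1+\dots+U_i\le u].$$
The $i$-th term is at most $(\mu u)^i/i!$, so $R_\mu(u)$ is finite and continuous in $(\mu,u)$. Conditioning on $U_1$ gives $R_\mu(u)=1+\mu\int_{(u-1)_+}^uR_\mu$. Hence (1) is solved by
$$\varepsilon+P(z)=\Big(\varepsilon+\frac\alpha H\Big)R_\mu\Big(\frac{z_+}\kappa\Big),\qquad\mu=\frac\kappa H. \tag{3}$$
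By Grönwall's inequality, this is the only continuous solution.

**Observation 2.** *The function $P$ is nonnegative, continuous and nondecreasing, and equals $\alpha/H$ on $(-\infty,0]$. For all $z$ and all $s\ge0$, we have $\varepsilon+P(z+s)\le e^{s/H}(\varepsilon+P(z))$.*

The first sentence follows from (3). The second holds because (1) gives $HP'\le\varepsilon+P$ away from the points $0$ and $\kappa$.

### 4.2 The Trust-and-Hedge Algorithm

In this subsection, $\theta\ge L+6$, $W=L+2$ and $H=L+5$. It suffices to specify acceptance probabilities.

**Lemma 2.** *Suppose that numbers $x_j\ge0$ are computed online and deterministically, and that $\sum_{j:\,t\in I_j}x_j\le1$ for every time $t$. Then some randomized online algorithm accepts each $I_j$ with probability exactly $x_j$.*

*Proof.* At most one accepted interval contains $r_j$. By induction, the machine is therefore busy on the arrival of $I_j$ with probability $b=\sum_{i<j:\,r_j\in I_i}x_i\le1-x_j$. If it is free, accept with probability $x_j/(1-b)$. ∎

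The *fresh part* of $I_j$ is $I_j\setminus\bigcup_{i<j}I_i$. Let $f_j$ be its length.

**Lemma 3.** *For every time $t$, we have $\sum_{j:\,t\in I_j}f_j\le2$ and $\sum_{j:\,t\in I_j}f_j/l_j\le W$.*

*Proof.* The first interval containing $t$ contributes at most 1 to each sum. The fresh parts of the others are disjoint subsets of $(t,t+1)$. If $t+s$ lies in the fresh part of such an $I_j$, then $l_j\ge\max\{s,1/\Delta\}$. These intervals thus contribute at most 1 to the first sum and at most $\int_0^1ds/\max\{s,1/\Delta\}=1+L$ to the second. ∎

The algorithm keeps a nondecreasing estimate of the error that grows only along fresh parts:
$$e_0=0,\qquad\delta_j=\min\{f_j,\ (E_j-1-e_{j-1})_+\},\qquad e_j=e_{j-1}+\delta_j .$$

**Lemma 4.** *We have $e_n\le E\le e_n+2$.*

*Proof.* If $e_n>0$, let $j$ be the last index with $\delta_j>0$. Then $e_n=e_j\le E_j-1\le E$ by Lemma 1.

For the other inequality, let $i\ge0$ be the last index with $e_i\ge E_i-1$. We are done if $i=n$. Otherwise, $\delta_j=f_j$ for all $j>i$. The union of the intervals of index greater than $i$ consists of their fresh parts and a subset of $[r_{i+1},r_{i+1}+1)$. Hence $O\le O_i+1+e_n-e_i$, and so $E\le E_i+1+e_n-e_i\le e_n+2$. ∎

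**Algorithm Trust-and-Hedge.** Let $\pi(z)=\min\{P(z-1),1/\theta\}$ and $z_0=0$. When $I_j$ arrives, do the following.

1. Update the state: $y_j=z_{j-1}+\delta_j$ and $z_j=y_j-\kappa\hat o_jl_j$.
2. Set $w_j=\delta_j/l_j$, $\ p_j=\pi(y_j+1)$ and $C_j=\{i\le j:r_j\in I_i\}$.
3. Compute the *reserve*
$$q_j=\Big(W-\sum_{i\in C_j}w_i\Big)p_j+\sum_{i\in C_j}w_i\max\{p_i,p_j\}.$$
4. Using Lemma 2, accept $I_j$ with overall probability
$$x_j=w_j\,\pi(y_j)+\hat o_j\,(1-q_j).$$

Note that $z_j=e_j-\kappa T_j$. The first term of $x_j$ hedges against the prediction. The second follows the prediction while leaving room for the hedge.

**Lemma 5.** *The numbers $x_j$ satisfy the hypothesis of Lemma 2.*

*Proof.* By Lemma 3, the weights $w_i$ of the intervals containing any given point sum to at most $W$. Since $\pi\le1/\theta$, we get $q_j\le W/\theta\le1$, so $x_j\ge0$. For the same reason, the constraint holds at every time that lies in no predicted interval.

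Now let $t$ lie in a predicted interval $I_j$, which is then unique. Consider any $I_i$ containing $t$.

- **Case 1: $i\le j$.** Then $i\in C_j$ and $\pi(y_i)\le p_i\le p_j+(p_i-p_j)_+$.
- **Case 2: $i>j$.** All of $I_{j+1},\dots,I_i$ start inside $I_j$, so their fresh parts lie in $[d_j,d_j+1)$. Hence $y_i\le y_j+1$ and $\pi(y_i)\le p_j$.

Therefore $\sum_{i:\,t\in I_i}w_i\pi(y_i)\le Wp_j+\sum_{i\in C_j}w_i(p_i-p_j)_+=q_j$, as required. ∎

We analyze the profit with the potential
$$G(z)=\int_0^{z_+}\big(\varepsilon+\pi(v)\big)\,dv,$$
which is nonnegative, nondecreasing and convex on $\mathbb R$.

**Lemma 6.** *For all $y\in\mathbb R$ and $s\ge0$,*
$$\alpha s+G(y)-G(y-\kappa s)\ \ge\ \min\{s,1\}\cdot(W+2)\,\pi(y+1).$$

*Proof.* As a function of $s$, the left side is concave, nondecreasing and zero at $s=0$. So it suffices to treat $s=1$. Put $\Gamma(y)=\alpha+G(y)-G(y-\kappa)$, which is nondecreasing by convexity.

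Suppose first that $P(y-1)\le1/\theta$. Then $\pi(v)=P(v-1)$ for all $v\le y$. Observation 2 and (1) give
$$\Gamma(y)\ge e^{-1/H}HP(y)\ge(H-1)\,\pi(y+1)=(W+2)\,\pi(y+1).$$
Suppose next that $P(y-1)>1/\theta$. If $\alpha/H\ge1/\theta$, then $\Gamma(y)\ge\alpha\ge H/\theta$, which suffices. Otherwise, some $y'<y$ has $P(y'-1)=1/\theta$, and the first case gives $\Gamma(y)\ge\Gamma(y')\ge(W+2)/\theta$. ∎

For a predicted interval $I_j$, define its *credit* $c_j=\alpha l_j+G(y_j)-G(z_j)\ge0$. A single credit need not cover the loss $q_jl_j$, because an older interval may have been hedged in a higher state. In total, however, the credits suffice.

**Lemma 7.** *Summing over the predicted intervals, $\sum_jq_jl_j\le\sum_jc_j$.*

*Proof.* Lemma 6 with $s=l_j\le1$ gives
$$(W+2)\,p_jl_j\le c_j. \tag{4}$$
Fix any index $i$, and let $J_i$ be the set of predicted indices $j$ with $i\in C_j$. We claim that
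$$(W+2)\sum_{j\in J_i}\max\{p_i,p_j\}\,l_j\ \le\ (1+l_i)\sum_{j\in J_i}c_j. \tag{5}$$

The set $J_i$ is an initial segment of the predicted indices that are at least $i$. The state decreases only at predicted intervals, so the first member $j$ of $J_i$ has $y_j\ge y_i$. Cut $J_i$ into consecutive blocks, starting a new block at every $j$ with $y_j\ge y_i$.

Consider a block with first member $h$ and total length $\Lambda$. Each member $j$ has $\max\{y_i,y_j\}\le y_h$, and thus $\max\{p_i,p_j\}\le p_h$. If the members before $j$ have total length $s$, then $y_j\ge y_h-\kappa s$. By convexity of $G$,
$$c_j\ \ge\ \alpha l_j+G(y_h-\kappa s)-G(y_h-\kappa s-\kappa l_j).$$
These bounds telescope. By Lemma 6, the credits of the block sum to at least $\min\{\Lambda,1\}(W+2)p_h$. Observation 1 gives $\Lambda\le1+l_i$, so $\min\{\Lambda,1\}\ge\Lambda/(1+l_i)$. Summing over the blocks proves (5).

Multiply (4) by $W-\sum_{i\in C_j}w_i\ge0$ and sum over predicted $j$. Multiply (5) by $w_i$ and sum over all $i$. Adding the results gives
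$$(W+2)\sum_jq_jl_j\ \le\ \sum_jc_j\Big(W+\sum_{i\in C_j}w_il_i\Big).$$
Finally, $\sum_{i\in C_j}w_il_i=\sum_{i\in C_j}\delta_i\le2$ by Lemma 3. ∎

**Theorem 3.** *For $\theta\ge L+6$, Trust-and-Hedge is $(\alpha,\varepsilon)$-smooth and $(\theta,\ B(L+5)+3)$-robust.*

*Proof.* Since $\pi$ is nondecreasing, $\delta_j(\varepsilon+\pi(y_j))\ge G(y_j)-G(z_{j-1})$ for every $j$. Also, $z_j=y_j$ when $I_j$ is unpredicted. Lemma 7 and telescoping give
$$A=\sum_j\delta_j\pi(y_j)+T-\sum_{j:\,\hat o_j=1}q_jl_j\ \ge\ (1-\alpha)T-\varepsilon e_n+G(z_n). \tag{6}$$
Smoothness follows from $G\ge0$ and $e_n\le E$.

For robustness, note that for every $z$,
$$\theta G(z)\ \ge\ (1+\varepsilon\theta)z-\int_0^\infty(1-\theta\pi(v))\,dv\ \ge\ (1+\varepsilon\theta)z-1-B(H).$$
Substituting $z_n=e_n-\kappa T$ and using (6), we obtain $\theta A\ge T+e_n-1-B(H)$. By Lemma 4, this is at least $O-B(H)-3$. ∎

### 4.3 Lower Bound

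We now show that the delay equation limits every algorithm.

**Theorem 4.** *Every randomized algorithm that is $(\alpha,\varepsilon)$-smooth and $(\theta,\beta)$-robust has $\beta\ge B(L)$.*

*Proof.* Fix an integer $m\ge1$ and let $H=m(1-\Delta^{-1/m})$. We prove that $\beta\ge B(H)$. As $m\to\infty$ we have $H\to L$, so the theorem then follows from (3) and Fatou's lemma.

**Adversarial Instance.** Let $s_i=\Delta^{-1+i/m}$ for $i=0,\dots,m$. For $t\ge1$, let $I_{t,i}$ be the interval of length $s_i$ released at time $3t+i/(2m\Delta)$. Intervals with the same $t$ share a point, and intervals with different $t$ are disjoint. Only the intervals $I_{t,m}$ are predicted.

Draw independent $X_1,X_2,\ldots\in\{0,\dots,m\}$ with
$$\Pr[X_t\ge i]=\frac1{\Delta s_i}.$$
Round $t$ releases $I_{t,0},\dots,I_{t,X_t}$. In this proof, $A_t,T_t,E_t,S_t$ refer to the instance formed by the first $t$ rounds. As before, $A_t$ is averaged over the algorithm's coins, so all four are functions of $X_1,\dots,X_t$. The input may end after any round, so (2) holds for every $t$ and every outcome.

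**One Round.** Write $\mathbb E_t$ for the expectation given $X_1,\dots,X_t$. Let $x_i$ be the probability that the algorithm accepts $I_{t+1,i}$ if it is released. Since the algorithm is online, $x_i$ is the same for all values $X_{t+1}\ge i$. The case $X_{t+1}=m$ shows that $\sum_ix_i\le1$. Hence
$$\mathbb E_t[A_{t+1}-A_t]=\sum_i\frac{x_is_i}{\Delta s_i}\le\frac1\Delta .$$
With probability $1/\Delta$ we have $X_{t+1}=m$, in which case $T$ grows by 1 and $E$ is unchanged. Otherwise, $T$ is unchanged and $E$ grows by $s_{X_{t+1}}$. Thus
$$\mathbb E_t[E_{t+1}-E_t]=\sum_{i<m}s_i\Big(\frac1{\Delta s_i}-\frac1{\Delta s_{i+1}}\Big)=\frac H\Delta .$$
Together these give
$$\mathbb E_t[S_{t+1}-S_t]\ \le\ \frac{\alpha+\varepsilon H}\Delta. \tag{7}$$

**The Stopping Rule.** Suppose that $\beta<B(H)$. Let $P$ solve (1) for this $H$, and define
$$\Psi(z)=\int_0^z(1-\theta P(v))_+\,dv,\qquad F(z)=\int_0^{z_+}\big(\varepsilon+\min\{P(v),1/\theta\}\big)\,dv .$$
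The function $F$ is convex and nondecreasing on $\mathbb R$. For $z\ge0$ it satisfies $\theta F(z)=(1+\varepsilon\theta)z-\Psi(z)$.

Since $P$ is continuous and nondecreasing and $B(H)>\beta$, we can choose $0<a<b$ with
$$\theta P(b)<1\qquad\text{and}\qquad\Psi(b)\ge\beta+(1+\varepsilon\theta)a .$$
Let $Z_t=a+E_t-\kappa T_t$, and let $\tau$ be the first $t$ with $Z_t\notin(0,b)$. Any $\lceil b/\kappa\rceil$ consecutive rounds with $X_t=m$ force an exit from $(0,b)$. Hence $\Pr[\tau>t]\to0$.

We claim that $S_\tau\ge F(Z_\tau)$.

- **Case 1: $Z_\tau\le0$.** Smoothness gives $S_\tau\ge0=F(Z_\tau)$.
- **Case 2: $Z_\tau\ge b$.** Robustness, in the form (2), gives
$$\theta S_\tau\ge(1+\varepsilon\theta)(Z_\tau-a)-\beta\ge(1+\varepsilon\theta)Z_\tau-\Psi(b)\ge\theta F(Z_\tau).$$

**The Contradiction.** Let $t<\tau$ and $z=Z_t$. Since $\theta P<1$ on $(-\infty,b]$, we have $F'(z)=\varepsilon+P(z)$, and (1) reads $F(z)-F(z-\kappa)=HP(z)-\alpha$. The state drops by $\kappa$ with probability $1/\Delta$, and otherwise rises by $E_{t+1}-E_t$. Using convexity for the upward moves,
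$$\mathbb E_t[F(Z_{t+1})-F(Z_t)]\ \ge\ \frac H\Delta\big(\varepsilon+P(z)\big)-\frac1\Delta\big(HP(z)-\alpha\big)=\frac{\alpha+\varepsilon H}\Delta .$$
By (7), $M_t=S_{t\wedge\tau}-F(Z_{t\wedge\tau})$ is a supermartingale, and $M_0=-F(a)$. If $\tau\le t$, then $M_t\ge0$ by the claim. If $\tau>t$, then $M_t\ge-F(b)$ by smoothness. Therefore
$$-F(a)\ \ge\ \mathbb E[M_t]\ \ge\ -F(b)\Pr[\tau>t].$$
Since $\alpha+\varepsilon>0$, we have $F(a)>0$. This is a contradiction for large $t$. ∎

Each contradiction in Theorems 2 and 4 uses only subsets of one finite instance that does not depend on the algorithm. The unique optimum of that instance is its set of predicted intervals. The lower bounds therefore persist if the whole instance is announced in advance as a full prediction, provided that announced intervals may fail to arrive, as in [4].

### 4.4 Tightness

It remains to evaluate $B$. Put
$$\nu=\alpha+\varepsilon H,\qquad\sigma=\frac{\theta\nu}{H(1+\varepsilon\theta)},\qquad\Phi(\sigma,\mu)=\int_0^\infty\big(1-\sigma R_\mu(u)\big)_+\,du .$$
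By (3), $1-\theta P(z)=(1+\varepsilon\theta)(1-\sigma R_\mu(z/\kappa))$ for $z\ge0$. Substitution gives
$$B(H)=\big((1-\alpha)\theta-1\big)\,\Phi(\sigma,\mu),\qquad\sigma+\mu-1=\frac{\theta-H-1}{H(1+\varepsilon\theta)}. \tag{8}$$
For $\mu<1$, we have $1-(1-\mu)R_\mu(u)=\Pr[U_1+\dots+U_N>u]$, where $N$ is independent of the $U_i$ and $\Pr[N=i]=(1-\mu)\mu^i$. Integrating gives
$$\Phi(1-\mu,\mu)=\frac{\mathbb E N}2=\frac\mu{2(1-\mu)}. \tag{9}$$

**Proposition 1.** *If $\theta<H+1$, then $B(H)=\infty$. If $\theta\ge H+1$, then*
$$B(H)\ \le\ \frac{(H-\alpha\theta)_+^2}{2\theta(\alpha+\varepsilon H)},$$
*with equality when $\theta=H+1$.*

*Proof.* If $\theta<H+1$, then $\sigma<1-\mu$ by (8). So $\sigma R_\mu\le\sigma/(1-\mu)<1$, and the integral diverges.

Let $\theta\ge H+1$. If $\alpha\theta\ge H$, then $\sigma\ge1$ and $B(H)=0$. Otherwise, set $\mu_0=1-\sigma=\frac{H-\alpha\theta}{H(1+\varepsilon\theta)}$ and $\kappa_0=H\mu_0$. By (8), $\kappa_0\le\kappa$, with equality when $\theta=H+1$.

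The $i$-th term of $R_{\kappa/H}(z/\kappa)$ is $H^{-i}$ times the volume of $\{x\in[0,\kappa]^i:x_1+\dots+x_i\le z\}$, which is nondecreasing in $\kappa$. Hence $R_\mu(z/\kappa)\ge R_{\mu_0}(z/\kappa_0)$, and (9) yields
$$B(H)\le(1+\varepsilon\theta)\,\kappa_0\,\Phi(1-\mu_0,\mu_0)=\frac{(H-\alpha\theta)^2}{2\theta\nu}.\qquad∎$$

For $\alpha=0$, this bound is below $1/(2\varepsilon)$. With Theorem 3, it gives the example in Section 1.1.

**Theorem 5.** *Let $\Delta\to\infty$ with $\theta\ge L+6$, $\theta/L\to\rho\in[1,\infty)$ and $\alpha\to a<1/\rho$.*

1. *If $\varepsilon L\to\infty$, then $\beta^*=(1+o(1))\frac{(1-a\rho)^2}{2\rho\varepsilon}+r$ for some $r\in[0,3]$.*
2. *If $\varepsilon L\to c<\infty$ and $a+c>0$, then*
$$\frac{\beta^*}L\ \to\ (1-a)\rho\cdot\Phi\Big(\frac{\rho(a+c)}{1+\rho c},\ \frac{(1-a)\rho}{1+\rho c}\Big)\ >\ 0.$$
*For $\rho=1$, this limit is $\frac{(1-a)^2}{2(a+c)}$.*
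3. *If $\alpha+\varepsilon L\to0$ and $\rho>1$, then*
$$\beta^*=(1+o(1))\,\frac L\zeta\,\ln\frac1{\alpha+\varepsilon L},$$
*where $\zeta$ is the positive root of $\zeta=1-e^{-\rho\zeta}$.*

*Proof.* By Theorems 3 and 4, it suffices to estimate $B(H)$ for $H\in\{L,L+5\}$. In both cases $\theta\ge H+1$ and $H/L\to1$.

**Part 1.** Proposition 1 gives the upper bound. By Observation 2, for $z\ge0$,
$$1-\theta P(z)\ \ge\ \frac{H-\alpha\theta}H-\frac{\theta\nu}H\big(e^{z/H}-1\big).$$
Since $\nu\to\infty$, the right side is positive only for $z=O(H/\nu)=o(H)$. In this range, $e^{z/H}-1=(1+o(1))z/H$. Integrating the positive part gives $B(H)\ge(1-o(1))(H-\alpha\theta)^2/(2\theta\nu)$, which is asymptotic to $(1-a\rho)^2/(2\rho\varepsilon)$.

**Part 2.** The pair $(\sigma,\mu)$ converges to the stated pair $(\bar\sigma,\bar\mu)$. Since $\bar\sigma<1$, we have $\Phi(\bar\sigma,\bar\mu)>0$. Fatou's lemma and (8) give the lower bound.

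If $\rho>1$, then $\bar\sigma+\bar\mu>1$ and $\bar\sigma>0$, so $\bar\sigma R_{\bar\mu}(u_0)>1$ for some $u_0$. The integrands then eventually vanish beyond $u_0$, and dominated convergence gives the upper bound. If $\rho=1$, then (9) shows that the stated limit is $(1-a)^2/(2(a+c))$, and Proposition 1 gives the upper bound.

**Part 3.** Here $\mu\to\rho>1$ and $\sigma=(\rho+o(1))(\alpha+\varepsilon L)\to0$. Let $\lambda>0$ solve $\lambda=\mu(1-e^{-\lambda})$, so that $\lambda\to\rho\zeta$. Put $\varphi(u)=(e^{\lambda u}-1)/(\mu-1)$, and extend $R_\mu$ by zero to negative arguments.

Each of the functions $\varphi(u)$, $R_\mu(u)$ and $\varphi(u+1)$ solves $g(u)=1+\mu\int_{u-1}^ug$ for $u\ge0$. On $[-1,0)$ they satisfy
$$\varphi(u)\le R_\mu(u)\le\varphi(u+1).$$
Grönwall's inequality, applied to the negative parts of the two differences, extends this ordering to all $u\ge0$.

Let $u_0=\lambda^{-1}\ln(1+(\mu-1)/\sigma)$, so that $\sigma\varphi(u_0)=1$. Then
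$$u_0\ \ge\ \Phi(\sigma,\mu)\ \ge\ \int_1^{u_0}(1-\sigma\varphi(u))\,du\ \ge\ u_0-1-\frac{\sigma+\mu-1}{\lambda(\mu-1)}\ =\ u_0-O(1).$$
By (8), $B(H)=(1+o(1))\,\rho L\cdot\ln(1/\sigma)/(\rho\zeta)$, as claimed. ∎

## 5 Conclusion

The additive loss of $2k$ in Trust-and-Switch depends on giving up the prediction at its first mistake. If the algorithm must keep benefiting from an imperfect prediction, deterministic algorithms pay in the ratio and randomized algorithms pay in the additive term. We determined the first price exactly and placed the second between $B(\ln\Delta)$ and $B(\ln\Delta+5)+3$.

Two cases remain open. Our algorithm does not cover ratios between $\ln\Delta+1$ and $\ln\Delta+6$. Also, when $\theta-\ln\Delta$ is bounded and $\alpha+\varepsilon\ln\Delta$ tends to zero quickly, our two bounds need not share their leading term.
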